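# Sublearning Forces Enumeration Exactly Below the Plotkin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gold conjectured that identification by enumeration suffices for learning recursive functions. Self-describing functions refute this, and Bārzdiņš suspected that such coding is the only obstacle. We prove a sharp form of this thesis for learners that must cope with missing data.

Consider a class of $k$-valued recursive functions that is closed under finite variations. Suppose that one machine learns all its subfunctions whose domain has upper density at least $\delta$. If $\delta<1/k$, the class lies in a recursively enumerable class of total functions. If $\delta\ge 1/k$, it need not even be robustly or consistently learnable. In particular, the four basic types of sublearning coincide with learning by enumeration on such classes.

The reason is a general theorem. Under any $\Pi^0_2$ condition on the surviving data, every sublearner of a recursively bounded class that is closed under finite variations and goes beyond enumeration yields an infinite erasure code. We also show that, below the threshold, the texts recursive in an oracle force enumeration iff the oracle has PA degree.

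## 1 Introduction

In Gold's model [5], a machine reads the graph of a recursive function and must converge to a program for it. In *sublearning*, introduced by Jain, Kinber and Wiehagen [9], part of the graph may be withheld forever. The final program then has to be correct only on the part that was shown. We ask how much data must be withheld before enumeration becomes as powerful as any other method of learning.

The question has a long history. The subclasses of recursively enumerable classes of total functions form the type **NUM**. They can be learned by searching for the first function that fits the data. Bārzdiņš [1] found a learnable class outside **NUM**, namely the functions $f$ for which $f(0)$ is a program for $f$. He proposed to exclude such coding by demanding that a class stay learnable under all general recursive operators, and conjectured that only **NUM** would remain. Fulk [4] refuted this conjecture, see also [10]. Ott and Stephan [18] proved it for classes closed under finite variations. They also obtained **NUM** when a single machine must learn all images of a class under primitive recursive operators.

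Sublearning offers a second test for coding, in which data are deleted and never transformed. For classes closed under finite variations, it was shown in [9] that the strictest type, **AllTotSubEx**, equals **NUM**, and that **AllPartSubEx** equals measurability. Both proofs depend on the learner's success on *finite* subfunctions. It was also observed there that the collapse fails when only infinite subfunctions have to be learned, because a function can repeat its own program in almost every value.

That example uses an infinite erasure code: it has infinitely many messages, any two of which can be told apart from whatever data survive. Our main result, Theorem 10, says that for recursively bounded functions such a code is unavoidable. If a class outside **NUM** is closed under finite variations and sublearnable, an infinite code can be extracted from the learner. Conversely, an effective code lets every recursive predicate carry its own program, see Theorem 11. The classical failures of robustness, consistency and closure under union then all return.

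This reduces questions about learning to questions about the size of codes. For classes closed under finite variations we obtain the following answers.

- If $b(x)$ values are permitted at argument $x$, learning all infinite subfunctions forces enumeration iff $b$ does not tend to infinity (Corollary 13). So on every finite alphabet the weakest of the four basic types of [9] equals the strictest (Corollary 14).
- On $k$ letters, learning all subfunctions of upper density at least $\delta$ forces enumeration iff $\delta<1/k$. If the letters have prescribed frequencies $p_c$, the threshold is $\sum_c p_c^2$ (Theorem 15).
- For $0<\delta<1/k$, the $A$-recursive texts suffice to force enumeration iff $A$ has PA degree (Theorem 17).

The last result separates this phenomenon from the theorems of Ott and Stephan. Their operators turn recursive data into recursive data, whereas here recursive data do not force the collapse.

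Incomplete data have been studied elsewhere with other aims. Jain [7] proved hierarchies based on the density of inaccuracies. Jain and Kinber [8], and Kleinberg and Wei [15], treat partly presented languages. Kalociński and Steifer [14], and Lu [16], characterize forms of online prediction by enumerability. These two characterizations assume a total predictor. Our learners may output partial programs, even in the limit, and obtaining total ones is the whole difficulty.

Some of our tools come from other areas. Effectively closed classes of colourings are used in Seetapun's argument [20]. Jockusch's theorem that a set is recursive if both it and its complement are uniformly introreducible [11] is an early result in a similar spirit. Coding into a single partly accessible oracle is studied in [3,6], and [6] also combines compactness with counting intersections of dense sets. The counting argument of Section 5.2 is that of Plotkin [19] and Johnson [13].

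Section 2 fixes notation, and Section 3 defines erasure models and codes. Section 4 proves the two general theorems. Section 5 derives the exact characterizations. Section 6 treats restricted texts and behaviourally correct learning.

## 2 Notation and Preliminaries

We follow the notation of [9], and refer to [21] for recursion theory. $N$ is the set of natural numbers and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. $\mathcal R$ is the class of total recursive functions. $\mathcal R_{0,1}$ and $\mathcal T_{0,1}$ consist of the recursive and of all total $\{0,1\}$-valued functions, respectively. We fix an acceptable numbering $\varphi$ with Blum complexity measure $\Phi$. The restriction of $f$ to $X$ is $f|X$. For total $f,g$ and $X\subseteq N$, put
$$\mathrm{Agr}(f,g)=\{x\mid f(x)=g(x)\},\qquad \rho_n(X)=\mathrm{card}(X\cap[0,n))/n .$$
The *upper density* of $X$ is $\limsup_n\rho_n(X)$.

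Throughout, $b$ is a recursive function with $b(x)\ge2$ for all $x$. A *word* is a total function $g$, not necessarily recursive, with $g(x)<b(x)$ for all $x$. The compact space of all words is $\mathcal B$. We write $\mathcal B_k$ when $b$ is the constant $k$.

A class $\mathcal C\subseteq\mathcal B\cap\mathcal R$ is *variation-closed* if it contains every word that differs from one of its members at only finitely many arguments. Thus we ask for closure only within the alphabet.

A $\Pi^0_1$ class in $\mathcal B^m$ is the set of infinite paths of a recursive tree. A $\Sigma^0_2$ class is the union of a uniform sequence of $\Pi^0_1$ classes, which may be taken to be increasing. We use two standard consequences of compactness. First, emptiness of a $\Pi^0_1$ class is an r.e. property of its index. Second, $\Pi^0_1$ classes are uniformly closed under finite products and intersections, and under images and preimages by total computable maps between such spaces. This includes projections.

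### 2.1 Function Identification

A *text* for a partial function $\eta$ lists exactly the pairs in its graph, in any order, with repetitions and pauses allowed. $T[n]$ is the initial segment of length $n$ of the text $T$. For a segment $\sigma$, $\mathrm{content}(\sigma)$ is the finite function that it lists. A machine $\mathbf M$ maps segments to programs. Except in consistent learning, we assume that $\mathbf M$ is total. This can be arranged by delaying its outputs.

**Definition 1.** Let $\mathcal C\subseteq\mathcal R$.

(a) $\mathcal C\in\mathbf{Ex}$ if some machine converges, on every text for every $f\in\mathcal C$, to a program for $f$.

(b) $\mathcal C\in\mathbf{Cons}$ if some such machine also outputs, on each initial segment $\sigma$ of these texts, a program extending $\mathrm{content}(\sigma)$.

(c) $\mathcal C\in\mathbf{RobustEx}$ if $\Theta(\mathcal C)\in\mathbf{Ex}$ for every general recursive operator $\Theta$.

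(d) $\mathcal C\in\mathbf{NUM}$ if $\mathcal C$ is contained in a uniformly recursive family of total functions.

A segment $\sigma$ is *stabilizing* for $\mathbf M$ on $g$ if $\mathrm{content}(\sigma)\subseteq g$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ of $\sigma$ with $\mathrm{content}(\tau)\subseteq g$. It is *locking* if in addition $\varphi_{\mathbf M(\sigma)}\supseteq g$.

**Proposition 2.**

(a) [2,17] *If $\mathbf M$ **Ex**-identifies $f$, then it has a locking sequence on $f$.*

(b) [5] $\mathcal R_{0,1}\notin\mathbf{Ex}$.

(c) (See [9].) $\mathbf{NUM}\subseteq\mathbf{Cons}\cap\mathbf{RobustEx}$.

## 3 Definitions for Sublearning under Erasures

An erasure model specifies the sets of arguments that may survive.

**Definition 3.** An *erasure model* is a family $\mathcal L$ of subsets of $N$ that contains $N$ and is closed under supersets and finite changes. It is *effective* if it is a $\Pi^0_2$ class, that is, if its complement is a $\Sigma^0_2$ class of characteristic functions.

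Our main examples are the family $\mathrm{Inf}$ of infinite sets and, for $0<\delta\le1$, the family $\mathcal D_\delta$ of sets of upper density at least $\delta$. The model $\mathrm{Inf}$ is effective. So is $\mathcal D_\delta$ for rational $\delta$, since
$$X\notin\mathcal D_\delta\iff(\exists j\ge1)(\forall n\ge j)\,[\rho_n(X)\le\delta-1/j].$$

**Definition 4.** $\mathbf M$ *$\mathcal L$-sublearns* $\mathcal C$ if, for every $f\in\mathcal C$, every $X\in\mathcal L$ and every text for $f|X$, it converges to a program for an extension of $f|X$.

$\mathcal L$ *forces enumeration on $\mathcal B$* if every variation-closed, $\mathcal L$-sublearnable class $\mathcal C\subseteq\mathcal B\cap\mathcal R$ is in **NUM**.

For $\mathcal L=\mathrm{Inf}$, sublearning is the type **InfPartSubEx** of [9]. For the family of all sets it is **AllPartSubEx**. Requiring the final program to be total gives **InfTotSubEx** and **AllTotSubEx**. Identification by enumeration sublearns every class in **NUM**, in every model and with total programs.

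**Definition 5.** Words $g,h$ are *separated* if $\mathrm{Agr}(g,h)\notin\mathcal L$. A *code* is a set of pairwise separated words.

So two words are separated iff they have no common subfunction with domain in $\mathcal L$. No word is separated from itself. The next notion describes an effective infinite code with room for further data.

**Definition 6.** An *encoder* for $\mathcal L$ consists of maps $E_e:\mathcal T_{0,1}\to\mathcal B$, computable uniformly in $e\in N$, and a general recursive operator $\Theta$ such that, for all $u,v\in\mathcal T_{0,1}$,

(1) $\Theta(E_e(u))=u$ for all $e$, and

(2) $E_e(u)$ and $E_{e'}(v)$ are separated whenever $e\ne e'$.

## 4 Enumeration Versus Coding

We first show that learning beyond enumeration requires an infinite code. Then we show what an encoder makes possible.

### 4.1 Extracting a Code from a Learner

The code will consist of words on which the learner can become stuck with a partial program.

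**Definition 7.** A word $g$ is a *trap* for $\mathbf M$ if there is a stabilizing sequence $\sigma$ for $\mathbf M$ on $g$ such that $\varphi_{\mathbf M(\sigma)}$ is not total.

For a segment $\sigma$, let
$$P_\sigma=\{g\in\mathcal B\mid \sigma\text{ is stabilizing for }\mathbf M\text{ on }g\}.$$
Since $\mathbf M$ is total, $P_\sigma$ is a $\Pi^0_1$ class, uniformly in $\sigma$. If $\varphi_{\mathbf M(\sigma)}$ is not total, then every member of $P_\sigma$ is a trap.

**Lemma 8.** *Suppose $\mathbf M$ $\mathcal L$-sublearns a variation-closed class $\mathcal C$. Then every trap for $\mathbf M$ is separated from every member of $\mathcal C$.*

Proof. Let $g\in P_\sigma$ and let $\varphi_{\mathbf M(\sigma)}(x)$ be undefined. Suppose that $f\in\mathcal C$ and $\mathrm{Agr}(f,g)\in\mathcal L$. Put
$$D=\mathrm{domain}(\mathrm{content}(\sigma))\cup\{x\},\qquad Y=\mathrm{Agr}(f,g)\cup D .$$
Let $f'$ agree with $g$ on $D$ and with $f$ elsewhere. Then $f'\in\mathcal C$, $Y\in\mathcal L$ and $f'|Y=g|Y$.

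Extend $\sigma$ to a text for $f'|Y$. All its data belong to $g$, so $\mathbf M$ converges on it to $\mathbf M(\sigma)$. This program is undefined at $x\in Y$, a contradiction. ∎

**Lemma 9.** *Suppose $\mathbf M$ **Ex**-identifies $\mathcal C$. If some $\Sigma^0_2$ class $V$ with $\mathcal C\subseteq V\subseteq\mathcal B$ contains no trap for $\mathbf M$, then $\mathcal C\in\mathbf{NUM}$.*

Proof. Write $V=\bigcup_jV_j$ with the $V_j$ uniformly $\Pi^0_1$. Define $\psi_{\sigma,j}(x)$ by dovetailing the following steps until one succeeds.

1. Compute $\varphi_{\mathbf M(\sigma)}(x)$. If this halts, output its value.
2. Search for a witness that $P_\sigma\cap V_j=\emptyset$. If one is found, output $0$.

If $P_\sigma\cap V_j$ is empty, the search in step 2 terminates. Otherwise $P_\sigma$ has a member that is not a trap, so $\varphi_{\mathbf M(\sigma)}$ is total. Hence the $\psi_{\sigma,j}$ form a uniformly recursive family of total functions.

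Given $f\in\mathcal C$, take a locking sequence $\sigma$ on $f$ and a $j$ with $f\in V_j$. Then $f\in P_\sigma\cap V_j$, so step 2 never succeeds and $\psi_{\sigma,j}=f$. ∎

We now apply the two lemmas alternately. The words separated from finitely many given traps include all of $\mathcal C$, so they should include a further trap. However, traps need not be recursive, and separation from them need not be a $\Sigma^0_2$ condition. We therefore carry along a whole $\Pi^0_1$ class of possible choices, and choose only at the end.

**Theorem 10.** *Let $\mathcal L$ be an effective erasure model. Suppose $\mathbf M$ $\mathcal L$-sublearns a variation-closed class $\mathcal C\notin\mathbf{NUM}$. Then every $\Sigma^0_2$ class $W$ with $\mathcal C\subseteq W\subseteq\mathcal B$ contains an infinite code consisting of traps for $\mathbf M$.*

*In particular, if $\mathcal B$ contains no infinite code, then $\mathcal L$ forces enumeration on $\mathcal B$.*

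Proof. Since $\mathcal L$ is effective, the separated pairs form a $\Sigma^0_2$ class $\bigcup_nS_n\subseteq\mathcal B^2$. Write also $W=\bigcup_nW_n$. Take both sequences to be increasing and uniformly $\Pi^0_1$.

We construct nonempty $\Pi^0_1$ classes $Q_m\subseteq\mathcal B^m$ with the following properties. No uniformity in $m$ is needed.

(a) The entries of each tuple in $Q_m$ are pairwise separated traps that belong to $W$.

(b) Deleting the last entry of a tuple in $Q_{m+1}$ leaves a tuple in $Q_m$.

Let $Q_0$ consist of the empty tuple. Given $Q_m$, put
$$V_n=\{g\in W_n\mid(\exists (g_0,\dots,g_{m-1})\in Q_m)(\forall i<m)\,[(g_i,g)\in S_n]\}.$$
Each $V_n$ is a projection of a $\Pi^0_1$ class, uniformly in $n$. So $V=\bigcup_nV_n$ is a $\Sigma^0_2$ class.

We check that $\mathcal C\subseteq V$. Fix any tuple in $Q_m$ and any $f\in\mathcal C$. By (a) and Lemma 8, $f$ is separated from every entry of the tuple. Also $f\in W$. Hence $f\in V_n$ for all large $n$.

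Since $N\in\mathcal L$, the machine $\mathbf M$ **Ex**-identifies $\mathcal C$. As $\mathcal C\notin\mathbf{NUM}$, Lemma 9 shows that $V$ contains a trap. So there are $n$ and $\sigma$ such that $V_n\cap P_\sigma\ne\emptyset$ and $\varphi_{\mathbf M(\sigma)}$ is not total. Let $Q_{m+1}$ consist of the tuples $(g_0,\dots,g_m)$ with
$$(g_0,\dots,g_{m-1})\in Q_m,\qquad g_m\in W_n\cap P_\sigma,\qquad (g_i,g_m)\in S_n\ \text{ for all }i<m.$$
This is a nonempty $\Pi^0_1$ class satisfying (a) and (b).

Finally, let $K_m$ be the set of infinite sequences of words whose first $m$ entries form a tuple in $Q_m$. The $K_m$ are decreasing, nonempty, closed subsets of the compact space $\mathcal B^N$. They therefore have a common member. By (a), its entries form the required code. ∎

### 4.2 Self-Description through an Encoder

Given an encoder, Bārzdiņš' self-description survives all permitted erasures. Part (d) below adapts the non-union argument of [2].

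**Theorem 11.** *Suppose the erasure model $\mathcal L$ has an encoder. Let $\mathcal C$ consist of the words that are finite variations of some $E_e(\varphi_e)$ with $\varphi_e\in\mathcal R_{0,1}$. Then:*

(a) *$\mathcal C$ is $\mathcal L$-sublearnable with total final programs.*

(b) *$\mathcal C\notin\mathbf{RobustEx}$, and hence $\mathcal C\notin\mathbf{NUM}$.*

(c) *$\mathcal C\notin\mathbf{Cons}$.*

(d) *There is a variation-closed class $\mathcal C'\in\mathbf{NUM}$ with $\mathcal C\cup\mathcal C'\notin\mathbf{Ex}$.*

Proof. (a) Say that $\sigma$ *refutes* $\langle i,m\rangle$ if no word $E_i(u)$ agrees with all the data in $\sigma$ at arguments $\ge m$. This is decidable, because $E_i$ is computable and total on a compact space. On input $\sigma$, the learner finds the least unrefuted $\langle i,m\rangle$. It runs a fixed program for $E_i(\varphi_i)$ for $|\sigma|$ steps on each argument occurring in $\sigma$. It outputs this program, canonically patched at the errors so discovered.

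Consider a text for $f|X$, where $X\in\mathcal L$ and $f$ is a finite variation of $E_e(\varphi_e)$ with $\varphi_e\in\mathcal R_{0,1}$. For large $m$, the pair $\langle e,m\rangle$ is never refuted. Refutation is permanent, so the chosen pair converges to some $\langle i,m\rangle$ that is never refuted.

By compactness, a single word $E_i(u)$ agrees with $f$ on $X-[0,m)$. Then $\mathrm{Agr}(E_i(u),E_e(\varphi_e))$ contains all but finitely many elements of $X$, so it belongs to $\mathcal L$. Therefore $i=e$. The program for $E_e(\varphi_e)$ is total and has finitely many errors on $f|X$. All of them are eventually patched.

(b) We have $\Theta(\mathcal C)\supseteq\mathcal R_{0,1}$. Apply Proposition 2(b) and (c).

(c) Suppose $\mathbf M$ **Cons**-identifies $\mathcal C$. Every finite subfunction of a word extends to a member of $\mathcal C$. So $\mathbf M$ is defined and consistent on every segment $\sigma$ whose content lies in a word. For such $\sigma$, extend $\mathrm{content}(\sigma)$ to a total function $\psi_\sigma$ as follows. At a new argument $x$, take the least $y<b(x)$ with $\mathbf M(\sigma\cdot(x,y))=\mathbf M(\sigma)$, or $0$ if there is none.

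If $\sigma$ is locking on $f\in\mathcal C$, then $y=f(x)$ passes this test, and by consistency no other $y$ does. Thus $\psi_\sigma=f$. This gives $\mathcal C\in\mathbf{NUM}$, contrary to (b).

(d) Let $\mathcal C'$ consist of the words that are finite variations of some $E_e(w0^\infty)$, where $e\in N$ and $w$ is a binary string. Then $\mathcal C'\in\mathbf{NUM}$. Suppose $\mathbf M$ **Ex**-identifies $\mathcal C\cup\mathcal C'$.

Write $E_e(w)$ for the initial segment of the output that $E_e$ computes from $w$ in $|w|$ steps. Given $e$, let $w_0$ be empty. Given $w_s$, search for an extension $w_{s+1}$ with $\mathbf M(E_e(w_{s+1}))\ne\mathbf M(E_e(w_s))$. One exists, because $\mathbf M$ identifies the two distinct functions $E_e(w_s0^\infty)$ and $E_e(w_s10^\infty)$.

By the recursion theorem, there is an $e$ for which $\varphi_e=\bigcup_sw_s$. Then $\mathbf M$ diverges on $E_e(\varphi_e)\in\mathcal C$, a contradiction. ∎

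## 5 Characterizations of Models that Force Enumeration

We do not claim that, in an arbitrary effective model, an infinite code yields an encoder. We show that it does in two broad families of models. In these, either all variation-closed sublearnable classes are in **NUM**, or all the conclusions of Theorem 11 hold.

### 5.1 Block Models and Alphabet Size

Let $I_0,I_1,\dots$ be a recursive partition of $N$ into consecutive nonempty finite intervals. Let $\mathcal A_n$ be a nonempty family of subsets of $I_n$, computable from $n$ and closed under supersets within $I_n$. The associated *block model* is
$$\mathcal L=\{X\mid X\cap I_n\in\mathcal A_n\text{ for infinitely many }n\}.$$
It is effective. Let $a_n$ be the largest size of a set of $b$-bounded strings on $I_n$ in which no two distinct strings have their agreement set in $\mathcal A_n$. This is the size of an optimal finite erasure code.

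**Theorem 12.** *A block model forces enumeration on $\mathcal B$ iff $\liminf_na_n<\infty$. Otherwise it has an encoder.*

Proof. Suppose there is a code of $m$ words. For all large $n$, no two of them have their agreement set on $I_n$ in $\mathcal A_n$. Their restrictions to $I_n$ are then distinct, since $I_n\in\mathcal A_n$. Hence $m\le\liminf_na_n$. If this bound is finite, Theorem 10 applies.

Now suppose $a_n\to\infty$, and fix $n_0$ with $a_n\ge2$ for all $n\ge n_0$. Exhaustive search finds an optimal set of strings $c_{n,0},\dots,c_{n,a_n-1}$ on $I_n$. Let $E_e(u)$ be zero on the blocks before $I_{n_0}$. For $n=n_0+t$, put
$$E_e(u)|I_n=\begin{cases}c_{n,\,2e+u(t)},&\text{if }2e+1<a_n;\\ c_{n,\,u(t)},&\text{otherwise.}\end{cases}$$
On argument $t$, the operator $\Theta$ returns the parity of the index of the string on $I_{n_0+t}$. It returns $0$ if that string is not listed.

For $e\ne e'$, the words $E_e(u)$ and $E_{e'}(v)$ use different listed strings on almost all blocks, so they are separated. This is an encoder, and Theorem 11 applies. ∎

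Taking $I_n=\{n\}$ and $\mathcal A_n=\{I_n\}$ gives $\mathcal L=\mathrm{Inf}$ and $a_n=b(n)$.

**Corollary 13.** *Every variation-closed class in **InfPartSubEx** is in **NUM** iff $\liminf_xb(x)<\infty$. If $b$ tends to infinity, however slowly, some variation-closed class in **InfTotSubEx** is neither in **Cons** nor in **RobustEx**.*

**Corollary 14.** *For variation-closed classes in $\mathcal B_k$, the types **InfPartSubEx**, **InfTotSubEx**, **AllPartSubEx**, **AllTotSubEx** and **NUM** coincide.*

The same holds for a class that is closed under all finite variations, as in [9], if each of its members is almost everywhere below a fixed $k$. Indeed, Corollary 14 applies to its intersection with $\mathcal B_k$, and adding finite variations preserves **NUM**. The closure hypothesis cannot simply be omitted: the proof of Theorem 65 in [9] gives a class of predicates in $\mathbf{AllTotSubEx}-\mathbf{NUM}$.

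### 5.2 The Density Threshold

A word $g\in\mathcal B_k$ *has frequencies* $p=(p_0,\dots,p_{k-1})$ if $\rho_n(g^{-1}(c))\to p_c$ for each $c<k$.

**Theorem 15.** *Let $k\ge2$ and $0<\delta\le1$.*

(a) *$\mathcal D_\delta$ forces enumeration on $\mathcal B_k$ iff $\delta<1/k$. Otherwise it has an encoder.*

(b) *Let $p$ be a rational probability vector with all $p_c<1$. Every variation-closed, $\mathcal D_\delta$-sublearnable class of words with frequencies $p$ is in **NUM** iff $\delta<\sum_cp_c^2$.*

Proof. In part (a), let $p$ be the uniform vector. In both parts put $\kappa=\sum_cp_c^2$.

*Case 1: $\delta<\kappa$.* Increasing $\delta$ only makes the learning task easier, so we may assume that $\delta$ is rational. Choose a rational $\varepsilon>0$ with $\delta<\kappa-2\varepsilon$. For (a), let $W=\mathcal B_k$. For (b), let $W$ consist of the words $g$ such that
$$\rho_n(g^{-1}(c))\ge p_c-\varepsilon\quad\text{for all }c<k\text{ and almost all }n .$$
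In both parts, $W$ is a $\Sigma^0_2$ class containing the class to be learned. By Theorem 10, it suffices to bound the size of a code $\{g_1,\dots,g_m\}\subseteq W$.

Take $n$ so large that $\rho_n(\mathrm{Agr}(g_i,g_j))<\delta$ for all $i\ne j$. For (b), require also that every $g_i$ satisfies the displayed inequalities at $n$. Let $t_c(x)$ be the fraction of indices $i$ with $g_i(x)=c$. Let $q_c$ be the mean of $t_c(x)$ over $x<n$. Then
$$\frac1m+\delta\ \ge\ \frac1{m^2}\sum_{i,j}\rho_n(\mathrm{Agr}(g_i,g_j))\ =\ \sum_c\frac1n\sum_{x<n}t_c(x)^2\ \ge\ \sum_cq_c^2\ \ge\ \kappa-2\varepsilon .$$
For (a), the last step holds because $\sum_cq_c=1$. For (b), it follows from $q_c^2\ge p_c^2+2p_c(q_c-p_c)\ge p_c^2-2\varepsilon p_c$. Thus $m\le1/(\kappa-2\varepsilon-\delta)$.

*Case 2: $\delta\ge\kappa$.* We construct uniformly recursive words $g_0,g_1,\dots$ with frequencies $p$, any two of which agree on a set of density strictly below $\kappa$. Independent words would agree with density exactly $\kappa$. So we give each pair its own region, on which it agrees less often.

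Let $r$ be a common denominator of the $p_c$. Choose $\lambda:\mathbb Z_r\to\{0,\dots,k-1\}$ taking each value $c$ exactly $rp_c$ times. For $t\in\mathbb Z_r$, let $\kappa_t$ be the fraction of $z\in\mathbb Z_r$ with $\lambda(z)=\lambda(z+t)$. The mean of the $\kappa_t$ is $\kappa$, and $\kappa_0=1>\kappa$. So we can fix $t$ with $\kappa_t<\kappa$.

Write $x+1=2^j(2y+1)$, and let $N_j$ be the set of all $x$ with exponent $j$. Let $d_i(y)$ be the $i$-th digit of $y$ in base $r$. Define
$$g_i(x)=\begin{cases}\lambda(d_e(y)+t),&\text{if }j=\langle e,i\rangle\text{ for some }e<i;\\ \lambda(d_i(y)),&\text{otherwise.}\end{cases}$$
Both $N_j$ and $\bigcup_{j'>j}N_{j'}$ have density $2^{-j-1}$. So densities can be computed on each $N_j$ separately and then summed. Distinct digits of $y$ are uniformly and independently distributed over a common period. In particular, every $g_i$ has frequencies $p$.

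Fix $e<i$ and put $j=\langle e,i\rangle$. On $N_j$, the words $g_e$ and $g_i$ agree with relative density $\kappa_t$. On every other $N_{j'}$ they read different digits of $y$, and so agree with relative density $\kappa$. Hence $\mathrm{Agr}(g_e,g_i)$ has density
$$\kappa-2^{-j-1}(\kappa-\kappa_t)<\kappa\le\delta .$$

Obtain $E_e(u)$ from $g_e$ by replacing the value at $2^n$ with $u(n)$, for every $n$. Let $\Theta(g)(n)=g(2^n)$. Changes on a set of density zero affect neither frequencies nor agreement densities. So this is an encoder whose words all have frequencies $p$. Theorem 11 now completes both parts. ∎

For predicates, then, coping with upper density $0.49$ leaves only enumeration, while upper density $1/2$ admits self-description.

If the learner must also handle the eventually constant words, enumeration is forced at the endpoint too, and the rest of the class needs no closure property.

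**Corollary 16.** *Suppose $\mathbf M$ $\mathcal D_{1/k}$-sublearns the eventually constant words in $\mathcal B_k$. Then every subclass of $\mathcal B_k$ that $\mathbf M$ **Ex**-identifies is in **NUM**.*

Proof. Every word agrees with some constant word on a set of upper density at least $1/k$. By Lemma 8, $\mathbf M$ has no traps. Apply Lemma 9 with $V=\mathcal B_k$. ∎

## 6 Enumeration Versus Weaker Sublearning Criteria

We now relax the demands on the learner in two ways. First we restrict the complexity of the texts, and then we drop syntactic convergence.

Both counterexamples use the following diagonalization. For a given $e$, put $m_0=0$. If $\varphi_e(\langle n,m_n\rangle)$ is defined, put
$$m_{n+1}=m_n+1+\Phi_e(\langle n,m_n\rangle),$$
and let $y_n$ be the least element of $\{0,1\}$ different from $\varphi_e(\langle n,m_n\rangle)$. Otherwise put $m_{n+1}=\infty$ and stop. The intervals $[m_n,m_{n+1})$ are the *$e$-blocks*. From $e$ and $x$ one can compute the index and left endpoint of the $e$-block containing $x$. Call $e$ *complete* if all its blocks are finite.

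Suppose that a class contains, for every complete $e$, a function $f$ with $f(m_n)=y_n$ for all $n$. Then it is not in **NUM**. Indeed, a uniformly recursive family of total functions has the form $\psi_n(x)=\varphi_e(\langle n,x\rangle)$ with $e$ complete, and the corresponding $f$ differs from every $\psi_n$.

A *candidate* is a pair $(e,\alpha)$ with $\alpha$ a finite function. We fix an effective listing of the candidates. For a partial function $\eta$, let $\eta^\alpha$ agree with $\alpha$ on the domain of $\alpha$ and with $\eta$ elsewhere.

### 6.1 Texts of Restricted Complexity

Let $\mathrm{DNR}_2$ be the $\Pi^0_1$ class of all $h\in\mathcal T_{0,1}$ with $h(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. A set has *PA degree* if it computes a member of $\mathrm{DNR}_2$. Such a set computes a member of every nonempty, recursively bounded $\Pi^0_1$ class. No recursive set has PA degree, but some low sets do, see [12,21].

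**Theorem 17.** *Let $k\ge2$, $0<\delta<1/k$ and $A\subseteq N$. The following are equivalent.*

(1) *Every variation-closed class in $\mathcal B_k$ that is $\mathcal D_\delta$-sublearnable when only $A$-recursive texts are presented is in **NUM**.*

(2) *$A$ has PA degree.*

Here the learner has no access to $A$.

Proof. (2)⇒(1): We may assume that $\delta$ is rational. We check the places where the proof of Theorem 10 uses the success of $\mathbf M$.

Lemma 9 needs a locking sequence on each $f\in\mathcal C$. If $f$ had no stabilizing sequence, we could alternately search for a mind change and append the next value of $f$. This would give a recursive text for $f$ on which $\mathbf M$ diverges. So a stabilizing sequence exists. It extends to a recursive text for $f$, and is therefore locking.

Lemma 8 remains true for $A$-recursive traps, since the text in its proof can then be chosen $A$-recursive. The lemma is used only to show $\mathcal C\subseteq V$, and there it is applied to one freely chosen tuple in $Q_m$. By (2), this tuple can be chosen $A$-recursive.

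So a counterexample to (1) would yield an infinite code in $\mathcal B_k$. This contradicts Case 1 in the proof of Theorem 15.

(1)⇒(2): Suppose $A$ does not have PA degree. For $h\in\mathcal T_{0,1}$, let $H(h)$ consist of the Hadamard encodings of its initial segments. That is, $H(h)(0)=0$ and
$$H(h)(2^n+z)=\sum_{i<n}h(i)z_i\bmod 2\qquad(z<2^n),$$
where the $z_i$ are the binary digits of $z$. Then $P=H(\mathrm{DNR}_2)$ is a nonempty $\Pi^0_1$ class. The next claim combines erasure list decoding with the standard argument about trees of bounded width.

**Claim 18.** *Suppose $\eta$ has an $A$-recursive text and a domain of positive upper density. Then $\eta$ disagrees with each member of $P$ at infinitely many points of its domain.*

Proof. Suppose $\eta$ agrees with $H(h)$ at all points of its domain above $x_0$, where $h\in\mathrm{DNR}_2$. By positive upper density, there is a $c$ such that infinitely many intervals $[2^n,2^{n+1})$ contain at least $2^{n-c}$ points of the domain.

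Given $\ell$, read the text until that many points have appeared in one such interval with $n\ge\ell$ and $2^n>x_0$. They give a linear system over $\mathbb F_2$ of rank at least $n-c$, satisfied by $(h(0),\dots,h(n-1))$. It has at most $2^c$ solutions. Truncating them, we obtain $A$-recursively a list of at most $2^c$ strings of length $\ell$, one of which is a prefix of $h$.

The strings all of whose prefixes occur in these lists form an $A$-recursive tree with at most $2^c$ nodes on each level. It has finitely many infinite paths, so each path is isolated and hence $A$-recursive. One of them is $h$, contrary to the choice of $A$. □

Let $U$ be a recursive binary tree whose infinite paths form $P$. On each finite $e$-block $[m_n,m_{n+1})$, define $f_e(m_n)=y_n$. On the rest of the block, let $f_e$ copy the leftmost string of length $m_{n+1}$ in $U$. The $f_e$ are uniformly partial recursive. Let $\mathcal C$ consist of the finite variations in $\mathcal B_k$ of the $f_e$ with $e$ complete. Then $\mathcal C$ is variation-closed and not in **NUM**.

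For $s\in[m_n,m_{n+1})$, let $F_{e,s}$ consist of the binary strings of length $s$ that

- agree with $f_e$ at all positions below $m_n$, and
- agree with some string of length $s$ in $U$ at all positions above $m_n$.

This set is nonempty and computable from $e$ and $s$. If $e$ is complete, it contains the prefix of $f_e$ of length $s$.

A candidate $(e,\alpha)$ *fits* $\sigma$ if, for some $v\in F_{e,|\sigma|}$, the function $v^\alpha$ does not contradict $\mathrm{content}(\sigma)$. Some candidate always fits, since we can take $\alpha=\mathrm{content}(\sigma)$. The learner outputs a canonical program for $f_e^\alpha$, where $(e,\alpha)$ is the first candidate that fits.

Let $T$ be an $A$-recursive text for $\eta=f|X$, with $f\in\mathcal C$ and $X\in\mathcal D_\delta$. There are three kinds of candidates.

(i) $e$ is complete and $\eta\subseteq f_e^\alpha$. Then the candidate fits every $T[s]$.

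(ii) $e$ is complete and $\eta\not\subseteq f_e^\alpha$. A point of disagreement eventually appears in the text and lies below the block containing $s$. From then on the candidate does not fit.

(iii) $e$ is not complete. Choose $x_0$ above the domain of $\alpha$ and above the left endpoint of the infinite $e$-block. Suppose the candidate fits infinitely often. Then for every $\ell$, some string of length $\ell$ in $U$ agrees with $\eta$ on $X\cap[x_0,\ell)$. By König's lemma, a member of $P$ agrees with $\eta$ on $X\cap[x_0,\infty)$. This contradicts Claim 18.

A candidate of kind (i) exists, and every other kind fits only finitely often. So the learner converges to the first candidate of kind (i), and (1) fails. ∎

### 6.2 Behaviourally Correct Sublearning

In **InfTotSubBc** [9], the learner may change its program infinitely often. On each text for an infinite subfunction, almost all of its programs must compute total extensions of that subfunction.

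**Theorem 19.** *For every $k\ge2$, some variation-closed class in $\mathcal B_k$ belongs to $\mathbf{InfTotSubBc}-\mathbf{NUM}$.*

Proof. Let $h_e$ take the constant value $y_n$ on each finite $e$-block $[m_n,m_{n+1})$. The finite variations in $\mathcal B_k$ of the $h_e$ with $e$ complete form a class outside **NUM**.

Say that $\sigma$ *refutes* $(e,\alpha)$ if one of the following holds.

- The data contradict $\alpha$.
- Outside the domain of $\alpha$, the data contain two different values in one $e$-block.
- Outside the domain of $\alpha$, the data contradict a value of $h_e$ computed within $|\sigma|$ steps.

For the first unrefuted candidate, the learner outputs the following program. On the domain of $\alpha$, follow $\alpha$. On any other $x$, look in $\sigma$ for a data point in the $e$-block of $x$ and outside the domain of $\alpha$. If there is one, return its value. Otherwise compute $h_e(x)$.

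Consider a text for an infinite subfunction $\eta$ of a member of the class. A candidate describing that member is never refuted, and refutation is permanent. So the chosen candidate converges to some $(e,\alpha)$ that is never refuted. From then on, every output is defined and consistent with $\eta$ on the domain of $\alpha$ and on all finite $e$-blocks.

If there is an infinite $e$-block, then $\eta$ takes a single value on it outside the domain of $\alpha$. Since $\eta$ is infinite, a data point there eventually appears. In either case, almost all outputs are total extensions of $\eta$. ∎

By Theorems 33 and 34 of [9], $\mathbf{InfTotSubBc}\subseteq\mathbf{InfPartSubBc}=\mathbf{AllPartSubBc}$ and $\mathbf{AllTotSubBc}=\mathbf{AllTotSubEx}$. Corollary 14 and Theorem 19 therefore settle Gold's conjecture for all eight **Ex** and **Bc** types of sublearning on variation-closed classes over a finite alphabet. It holds for the four **Ex** types and for **AllTotSubBc**, and it fails for the other three.
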